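# Dynamic programming with monotone arc functions in nearly quadratic time for bounded precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper deals with optimal paths whose cost is obtained by composing monotone functions attached to the arcs. For increasing functions, Serafini (2006) showed that the Bellman-Ford algorithm finds all optimal paths, or detects that some node has none, in time $O(nm)$ on a graph with $n$ nodes and $m$ arcs. We obtain the same conclusion in time $O(n^2\log^4 n\log W)$ when the functions map integers to integers, the initial cost is an integer, and a bound $W$ on the absolute cost of simple paths is known. The algorithm is deterministic and only evaluates the functions, at unit cost. On dense graphs with polynomially bounded costs the time thus drops from cubic to nearly quadratic, which is optimal up to logarithmic factors. For real functions admitting optimal paths, $W$ is replaced by a condition number that depends on the gap between optimal and nonoptimal costs. With one more logarithmic factor, the integer result extends to nondecreasing functions and to optimal paths that satisfy the optimality principle. An application to minimum risk paths with random accident costs is given.

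**Keywords:** dynamic programming, shortest paths, monotone functions, Bellman-Ford algorithm, risk analysis.

## 1. INTRODUCTION

In several routing problems an arc transforms the cost accumulated so far instead of adding a constant to it. For a shipment of hazardous material, an arc with accident probability $p$ and accident cost $c$ turns the expected cost $V$ of the rest of the trip into $pc+(1-p)V$. For an electric vehicle, the energy spent or recovered on an arc may depend on the charge of the battery.

Serafini (2006) studied the general model in which each arc carries an arbitrary monotone function. If no arc can lower the cost, Dijkstra's algorithm applies. Without this assumption, his Theorem 14 states that for increasing functions the Bellman-Ford algorithm takes time $O(nm)$ to find optimal paths to all nodes or to establish that this is impossible. On dense graphs the bound is cubic in $n$.

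Much faster methods are now known for special functions. For additive integer costs, the scaling algorithm of Goldberg (1995) was followed by the nearly linear algorithm of Bernstein et al. (2022), and by deterministic ones due to Haeupler et al. (2025), Li (2025) and Duong (2026). For additive real costs, Fineman (2024) first went below $nm$, and Hair et al. (2026) reached $m^{1+o(1)}$. These methods reweight the arcs by node potentials, which relies on additivity. Affine functions lead to linear programs with two variables per inequality. See Karczmarz (2022) for strongly polynomial algorithms and Jiang et al. (2025) for a fast interior point method.

For arbitrary increasing functions we know of no improvement on $O(nm)$, even with small integer values. The algorithm of Leroux and Sutre (2007), for a wider class of integer constraint systems, is also cubic.

We show that the bound can be improved with no further assumption on the shape of the functions, provided the costs have bounded precision. If $b$ bits suffice to separate optimal from nonoptimal costs, in the sense of Definition 3, all optimal paths are found in time $O(b\,n^2\log^4 n)$. For integer data this gives the full conclusion of Serafini's theorem. The gain is a factor $m/(b\,n\log^4 n)$. There is no gain on very sparse graphs or when $b$ is of order $n$, and the new bound is not strongly polynomial.

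The idea is to evaluate the functions at *forecasts* of the node labels. At each node we rank the entering arcs by the values they would produce from the forecasts, and for a while we work only with the best few. A needed arc can be displaced only by arcs whose tails have forecasts at or below their optimal values, and bounded precision makes such forecasts rare. Since forecasts are not labels, the cubic lower bounds of Atalig et al. (2024) for restricted relaxation algorithms do not apply.

Several ingredients are familiar from other settings. Candidate lists are used in network simplex codes (Mulvey (1978)). Refreshing data on a dyadic schedule is used in interior point methods (see Lee and Vempala (2021)). Our rule for adjusting the forecasts is a form of quantile tracking, which goes back to Robbins and Monro (1951). To our knowledge, the ranking by forecasts and its analysis are new.

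In Section 2 we present the algorithm and prove the main theorem. In Section 3 we extend it to nondecreasing integer functions. In Section 4 we return to minimum risk paths and show when random costs make a logarithmic number of bits sufficient.

## 2. SPEEDING UP DYNAMIC PROGRAMMING

Let $G=(N,E)$ be a directed graph without parallel arcs, with $n\ge2$ nodes and $m\le n^2$ arcs. Every node is assumed reachable from a source $s$. Paths start at $s$ unless stated otherwise, and they may repeat nodes unless they are called simple.

Each arc has a function $f_{ij}:\mathbb R\to\mathbb R$. The trivial path costs $\bar V_s$, and appending the arc $(i,j)$ to a path of cost $V$ gives a path of cost $f_{ij}(V)$. We minimize; maximum problems and backward models are symmetric. All functions are at least nondecreasing, and "increasing" means strictly increasing. A function evaluation, an arithmetic operation and a comparison each take unit time.

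If an optimal path to $j$ exists, we denote its cost by $V_j^*$. Following Serafini (2006), an optimal path *satisfies the optimality principle* if all its initial segments are optimal.

**Definition 1:** *An instance is regular if every node is reached by an optimal path that satisfies the optimality principle.* ∎

An *optimal tree* is a spanning arborescence rooted at $s$ whose paths are all optimal. An arc is *tight* for a vector $U$ if $f_{ij}(U_i)=U_j$. The next lemma collects standard facts; compare Theorems 2 and 6 of Serafini (2006).

**Lemma 2:** *Consider the following conditions on a vector $U$:*

$$U_s=\bar V_s,\qquad U_j\le f_{ij}(U_i)\quad\forall (i,j)\in E,\qquad\text{all nodes are reachable from }s\text{ by tight arcs}.\tag{1}$$

*(a) If the instance is regular, $V^*$ satisfies (1).*

*(b) If $U$ satisfies (1), the instance is regular, $U=V^*$, and every spanning arborescence of tight arcs rooted at $s$ is an optimal tree.*

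*(c) If the functions are increasing, the instance is regular if and only if every node has an optimal path.*

**Proof:** (a) The trivial path is an initial segment of every path, so it is optimal. The inequalities follow by appending $(i,j)$ to an optimal path to $i$. The arcs of a path satisfying the optimality principle are tight.

(b) By monotonicity and induction on the number of arcs, every path to $j$ costs at least $U_j$. A path of tight arcs costs exactly $U_j$.

(c) With increasing functions, replacing an initial segment by a cheaper one makes the whole path cheaper. Hence every optimal path satisfies the principle. ∎

Conditions (1) can be tested, and the tree extracted, in time $O(m)$. So it is enough to compute $V^*$.

**Definition 3:** *Let $\sigma>0$ and let $b\ge1$ be an integer. A regular instance has precision $(\sigma,b)$ if, for each node $j$, every nonoptimal path to $j$ costs at least $V_j^*+\sigma$ and every simple path to $j$ costs at most $V_j^*+2^b\sigma$.* ∎

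No separation is required between two nonoptimal costs.

We now describe the algorithm, which takes $\sigma$ and $b$ as parameters. Put

$$H:=\lceil\log_2 n\rceil+1,\qquad T:=2^H,\qquad k_h:=2^{h+1}H^3(b+1),$$

so that $2n\le T<4n$. There are $T$ rounds, numbered $t=0,\dots,T-1$. For each *level* $h=1,\dots,H-1$ the rounds are divided into consecutive *blocks* of $2^h$ rounds. Let $g(t)$ be the largest $h\in\{0,\dots,H-1\}$ such that $2^h$ divides $t$. Round $t$ opens a block precisely at the levels $1,\dots,g(t)$.

The algorithm maintains three kinds of data.

- **Labels.** $U_j^t$ is the label of $j$ at the start of round $t$. The labels $U^0$ are the path costs in an arbitrary spanning arborescence rooted at $s$.
- **Arc sets.** Between rounds, $E$ is partitioned into $A_0,\dots,A_{H-1}$, with $A_0=E$ initially. For $h\ge1$, the arcs in $A_h$ have been set aside for the current block of level $h$.
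- **Counters.** There is a nonnegative integer $q(i,h,c)$, initially zero, for each node $i$, each level $h$ and each $c=0,\dots,H-1$.

A counter value $q$ determines a predicted decrease of the label:

$$d(0):=0,\qquad d(q):=\sigma\,2^{\lceil q/H\rceil-1}\quad(q\ge1).$$

Round $t$ consists of four steps.

*Step 1 (update).* Move all arcs of $A_0,\dots,A_{g(t)}$ to a new list $L$. For every $j$ set

$$U_j^{t+1}:=\min\Big\{U_j^t\,;\ \min_{(i,j)\in L}f_{ij}(U_i^t)\Big\}.\tag{2}$$

If $U_j^{t+1}<U_j^0-2^b\sigma$ for some $j$, stop and report failure.

*Step 2 (filters).* For $h=g(t),g(t)-1,\dots,1$, apply the following filter to the current list $L$.

- (i) For each node $i$, let its *load* $\ell$ be the number of arcs of $L$ leaving it. If $\ell>0$, the node *uses* the counter $q=q(i,h,\lfloor\log_2\ell\rfloor)$ in this block, and its *forecast* for the block is
$$y_i^h:=U_i^t-d(q).$$
It is called *idle* in the block if $q=0$ and *moving* if $q>0$.
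- (ii) Move from $L$ to $A_h$ all arcs that leave idle nodes.
- (iii) For each $j$, among the arcs $(i,j)$ still in $L$, keep the $k_h$ with the smallest values $f_{ij}(y_i^h)$, or all of them if there are fewer. Ties are broken arbitrarily. Move the others to $A_h$.

After the filters (there are none if $g(t)=0$), move what remains of $L$ to $A_0$.

*Step 3 (alarms).* For each level $h$, consider the nodes that have a forecast in its current block. If $U_i^{t+1}<y_i^h$ for the first time in that block, node $i$ raises an *alarm* at level $h$, and the arcs of $A_h$ leaving $i$ are moved to $A_0$.

*Step 4 (counters).* For each block ending with round $t$, update every counter used in it. Set $q:=q+H$ if the node raised an alarm at that level during the block, and $q:=\max\{q-1,0\}$ otherwise.

After the last round, test (1) on $U^T$. Return an optimal tree if the test succeeds, and report failure otherwise.

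The labels never increase, and each label is the cost of some path. Alarms are more expensive when the load is large, which is why a node has a separate counter for each order of magnitude of its load.

We first bound the running time. The next two lemmas hold for every instance, regular or not.

**Lemma 4:** *No counter exceeds $H(b+1)$. If a counter is used in $u$ blocks, its node raises an alarm in at most $u/H+b+1$ of them.*

**Proof:** By the stopping rule in Step 1, an alarm requires $d(q)<2^b\sigma$, that is $q\le Hb$. So the updated counter is at most $H(b+1)$. If there are $a$ alarms, the final value is at least $aH-u$. (If the run stops inside a block, include the pending update.) Hence $aH-u\le H(b+1)$. ∎

**Lemma 5:** *The algorithm runs in time $O(b\,n^2\log^4n)$.*

**Proof:** For $h\ge1$, let $M_h$ be the sum, over the blocks of level $h$, of the size of $L$ when filter $h$ starts. Let $M_0$ be the sum, over all rounds, of the size of $L$ after the filters. Let $R_h$ be the total number of arcs moved by alarms of level $h$. Put

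$$S_h:=\sum_{r=h}^{H-1}R_r,\qquad S_H:=0,\qquad X:=nk_h\,\frac{T}{2^h}=2nTH^3(b+1).$$

We claim that

$$M_h\le2\,(X+S_{h+1}),\qquad h=0,\dots,H-1.\tag{3}$$

For $h=H-1$ there are two blocks, so $M_{H-1}\le2m\le2X$. For $h<H-1$, each term of $M_h$ counts the arcs that lie outside $A_{h+1}\cup\dots\cup A_{H-1}$ at a certain moment. Just after filter $h+1$ there are at most $nk_{h+1}$ such arcs. During the rest of that block of level $h+1$, their number grows only through alarms of levels at least $h+1$. The block contributes at most two terms to $M_h$, and summing over the blocks gives (3).

Next consider a counter $q(i,h,c)$ used $u$ times, with loads $\ell_1,\dots,\ell_u\in[2^c,2^{c+1})$. An alarm moves no more arcs than the load. By Lemma 4, the alarms belonging to this counter move at most

$$2^{c+1}\Big(\frac uH+b+1\Big)\le\frac2H\sum_{r=1}^u\ell_r+2^{c+1}(b+1)$$

arcs. The loads of all nodes in all blocks of level $h$ add up to $M_h$. A counter is used only if $2^c$ is at most the out-degree of $i$, so the numbers $2^{c+1}$ for a given $i$ add up to at most four times that degree. Therefore

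$$R_h\le\frac2H\,M_h+4m(b+1).\tag{4}$$

From (3) and (4), for $h=1,\dots,H-1$,

$$X+S_h\le\Big(1+\frac4H\Big)(X+S_{h+1})+4m(b+1).$$

Since $(1+4/H)^H\le e^4$ and $4mH(b+1)\le X$, iterating gives $X+S_1\le2e^4X$. By (3), $\sum_hM_h=O(HX)$.

The list in Step 1 of round $t$ is counted in $M_{g(t)}$. A filter takes time $O(n+|L|)$, using buckets to group the arcs by tail or head and linear time selection (Blum et al. (1973)) in part (iii). The sets $A_h$ are stored by tail, so an alarm takes constant time plus constant time per arc moved. All other work is $O(nH)$ per round, apart from the initialization and the final test, which take $O(m+nH^2+b)$. The total is $O(HX)=O(b\,n^2\log^4n)$. ∎

We now show that the filters rarely delay the computation. In a regular instance, say that node $i$ *overshoots* in a block of level $h$ if it is moving and $y_i^h\le V_i^*$. The block is *bad* if more than $k_h$ nodes overshoot in it. A round is *good* if it lies in no bad block. The algorithm does not need to know which rounds are good.

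**Lemma 6:** *If the instance is regular with precision $(\sigma,b)$, all $T$ rounds are executed and at least $n$ of them are good.*

**Proof:** We have $U_i^t\ge V_i^*\ge U_i^0-2^b\sigma$, so the stopping rule never applies. The *excess* $U_i^t-V_i^*$ is nonincreasing in $t$, and it is either zero or at least $\sigma$.

Fix a counter of node $i$ and call $\lceil q/H\rceil$ its *range*. By Lemma 4 the range is at most $b+1$. An alarm raises the range by exactly one. In range $r\ge1$ the predicted decrease is $d_r:=\sigma2^{r-1}$.

Fix $r\ge1$ and consider the first block, if any, in which $i$ overshoots while using this counter in range $r$. From the start of that block onward, the excess of $i$ is at most $d_r$. The label can therefore no longer fall by more than $d_r$, and no use in range $r$ gives an alarm. It follows that the counter never again exceeds range $r$, and each stay in range $r$ lasts at most $H$ uses.

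The counter can return to range $r$ only through an alarm in range $r-1$, and this happens at most once:

- If $r\ge2$, such an alarm means that the label fell by more than $d_r/2$ in one block. Two of them would exceed the remaining excess.
- If $r=1$, the excess is at most $\sigma$, so any decrease of the label makes it zero.

Thus $i$ overshoots in at most $2H$ blocks for each range of the counter, and in at most $2H(b+1)$ blocks for all its ranges together.

Each node has $H$ counters at level $h$. Hence the number of bad blocks of level $h$ is at most

$$\frac{2nH^2(b+1)}{k_h}=\frac{n}{2^hH}.$$

These blocks contain at most $n/H$ rounds. Summing over the levels, at most $n$ of the $T\ge2n$ rounds are not good. ∎

**Lemma 7:** *Let the functions be increasing and the instance regular, and let $(i,j)$ be tight for $V^*$. If round $t$ is good and $U_i^t=V_i^*$, then $U_j^{t+1}=V_j^*$.*

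**Proof:** If $(i,j)$ is in $L$ in Step 1 of round $t$, the claim follows from (2). Otherwise the arc lies in some $A_h$ with $h>g(t)$. It was put there in the round $t_0<t$ that opened the current block of level $h$. Node $i$ has raised no alarm at this level since then, so

$$y_i^h\le U_i^t=V_i^*.$$

If $i$ is idle in the block, then $U_i^{t_0}=y_i^h$, and hence $U_i^{t_0}=V_i^*$. The arc was in $L$ in Step 1 of round $t_0$, so $j$ already has its optimal label.

If $i$ is moving, it overshoots. The arc was discarded in favour of $k_h$ arcs $(p,j)$, whose tails are moving, distinct and different from $i$. Each of them satisfies

$$f_{pj}(y_p^h)\le f_{ij}(y_i^h)\le f_{ij}(V_i^*)=V_j^*\le f_{pj}(V_p^*).\tag{5}$$

Since $f_{pj}$ is increasing, $y_p^h\le V_p^*$. So at least $k_h+1$ nodes overshoot, which is impossible in a good round. ∎

**Theorem 8:** *Let the functions $f_{ij}$ be increasing. The algorithm with parameters $(\sigma,b)$ runs in time $O(b\,n^2\log^4n)$, and any tree it returns is optimal. If every node has an optimal path and the instance has precision $(\sigma,b)$, it does return a tree.*

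**Proof:** The first two claims follow from Lemmas 5 and 2(b). Under the last hypothesis, Lemma 2 gives an optimal tree of tight arcs, and $U_s^0=V_s^*$. By Lemma 7 and induction on $r$, every node of depth at most $r$ in this tree has its optimal label after the $r$-th good round. By Lemma 6, $U^T=V^*$, so the final test succeeds. ∎

We say that an instance has *integer data bounded by $W$*, where $W\ge2$, if $\bar V_s$ is an integer, the functions map integers to integers, and every simple path has cost in $[-W,W]$.

**Corollary 9:** *For increasing functions and integer data bounded by a given $W$, one can find optimal paths to all nodes, or establish that some node has no optimal path, in time $O(n^2\log^4n\log W)$.*

**Proof:** If all nodes have optimal paths, the optimal values are costs of simple paths by Lemma 2. The instance then has precision $(1,\lceil\log_2 2W\rceil)$. By Theorem 8, failure with these parameters proves that some node has no optimal path. ∎

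In this case the functions are evaluated only at integers of absolute value $O(W)$.

**Example 1.** Take the nodes $s=1,2,\dots,n$, all arcs $(i,j)$ with $i<j$, $\bar V_s=0$ and $f_{ij}(V)=V+1$. Replacing a single function $f_{ij}$ with $i\ne s$ by $V-1$ changes the optimal path to $j$. A correct deterministic algorithm must therefore evaluate $\Omega(n^2)$ functions, although $W=n$. So for polynomially bounded costs, Corollary 9 is optimal on dense graphs up to a factor $O(\log^5n)$. ∎

For real data the parameters need not be known in advance. In a regular instance, let $\Delta$ be the largest amount by which a simple path exceeds the optimal value of its end node. Let $\gamma$ be the infimum of the same amount over all nonoptimal paths, simple or not. Define the condition number

$$\kappa:=\max\{2,\ \Delta,\ 1/\gamma\}.$$

Put $\kappa:=\infty$ if $\gamma=0$ or if the instance is not regular.

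**Corollary 10:** *For increasing real functions one can find optimal paths to all nodes, or establish that some node has no optimal path, in time*

$$O\big(\min\{\,nm,\ n^2\log^4n\,\log\kappa\,\}\big),$$

*without knowing $\kappa$.*

**Proof:** Run the algorithm with $\sigma=2^{-\beta}$ and $b=2\beta$ for $\beta=1,2,4,\dots$. It returns a tree at the latest when $2^\beta\ge\kappa$, and the time bounds form a geometric series. Interleave these runs with $n-1$ Bellman-Ford rounds followed by the test (1). By Lemma 2, the latter procedure settles every instance in time $O(nm)$. ∎

## 3. NONDECREASING FUNCTIONS

Rounding and saturation make functions constant on intervals, so it is useful to drop strict monotonicity. The analysis of the algorithm used it only to deduce $y_p^h\le V_p^*$ from (5). For integer data we can treat the case of equality in (5) separately.

**Theorem 11:** *For nondecreasing functions and integer data bounded by a given $W$, one can find an optimal tree, or establish that the instance is not regular, in time $O(n^2\log^4n\,\log W\log(nW))$.*

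**Proof:** Take $\sigma=1$ and $b=\lceil\log_2 2W\rceil$. As before, a regular instance has this precision. We make one addition to the algorithm. When part (iii) of a filter moves $(i,j)$ to $A_h$ in round $t_0$, compute by binary search

$$\theta_{ij}:=\max\{x\in\mathbb Z:\ y_i^h\le x\le U_i^{t_0},\ f_{ij}(x)=f_{ij}(y_i^h)\}.$$

Consider the first later round $t'$ of the block, if any, in which the arc is still in $A_h$ and $U_i^{t'}\le\theta_{ij}$. In that round, include $f_{ij}(U_i^{t'})$ in the minimum (2). The arc itself stays in $A_h$.

The search takes time $O(b)$, because $d(q)\le2^b$ by Lemma 4. To detect the round $t'$, sort these arcs by decreasing $\theta_{ij}$ for each tail and level, and advance a pointer as the label falls. The extra work is $O(b+\log n)$ each time an arc is set aside, plus $O(nH)$ per round.

The labels are still nonincreasing path costs, and the rules for moving arcs are unchanged. So Lemmas 4 and 6 and the counts in Lemma 5 remain valid. Arcs are set aside at most $\sum_hM_h=O(b\,n^2\log^4n)$ times, which gives the time bound.

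It remains to prove Lemma 7 when $i$ is moving. As before, $y_i^h\le V_i^*$, so $f_{ij}(y_i^h)\le V_j^*$. There are two cases.

- If $f_{ij}(y_i^h)<V_j^*$, then (5) gives $f_{pj}(y_p^h)<f_{pj}(V_p^*)$. This implies $y_p^h<V_p^*$ for nondecreasing functions too, and the block would be bad.
- If $f_{ij}(y_i^h)=V_j^*$, then $\theta_{ij}\ge V_i^*=U_i^t$, because the arc is tight. The additional update has therefore taken place in some round $t'\le t$, and $U_j^{t'+1}\le f_{ij}(\theta_{ij})=V_j^*$.

So Lemma 7 holds for the modified algorithm. As in Theorem 8, $U^T=V^*$ for every regular instance. By Lemma 2, the final test succeeds exactly for the regular instances. ∎

The theorem covers costs taken from any finite ordered set whose elements are numbered consecutively. The functions are simply extended as constants outside that range.

Regularity follows from the natural analogue of the absence of negative cycles. For a cycle $C$ starting at a given node, let $F_C$ be the composition of the functions along $C$.

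**Lemma 12:** *Let the functions be nondecreasing and the data integer. Suppose that $F_C(V)\ge V$ whenever $V$ is the cost of a path ending at the initial node of $C$. Then the instance is regular.*

**Proof:** Start from an arborescence and its labels. As long as some arc has $f_{ij}(U_i)<U_j$, set $U_j:=f_{ij}(U_i)$ and record $(i,j)$ as the parent arc of $j$. Every parent arc $(p,r)$ satisfies $f_{pr}(U_p)\le U_r$ at all times.

If an update closed a cycle $C$ of parent arcs, the labels just before it would satisfy $F_C(U_j)\le f_{ij}(U_i)<U_j$, against the hypothesis. In particular $s$ is never updated, and the parent arcs always form an arborescence. Each label is at least the cost of the corresponding tree path, so the labels are bounded below. Since they are integers, the process stops. At that point the parent arcs are tight and (1) holds. ∎

**Example 2.** Let $V\in\{0,\dots,W-1\}$ be the energy missing from the battery of a vehicle, and let the absorbing value $W$ mean that the vehicle is stranded. Downhill arcs may lower $V$. Dorfman et al. (2023) study additive costs truncated at the battery limits. Here consumption and recovery may depend on the charge in any way, provided that starting with more energy never leaves less and that no round trip gains energy. By Lemma 12, the algorithm of Theorem 11 finds optimal routes to all nodes. ∎

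## 4. MINIMUM RISK PATHS WITH RANDOM COSTS

For real or rational data the gap $\gamma$ can be exponentially small in $n$, and then Corollary 10 gives only the old bound. We show that this is unlikely if the costs have a random component and paths do not contract differences too much. The argument is that of the isolation lemma of Mulmuley et al. (1987).

Let $f_e(V)=a_e+\varphi_e(V)$, where the functions $\varphi_e$ are fixed and the $a_e$ are independent random variables with densities at most $D$. Assume that

$$\varphi_e(x)-\varphi_e(x')\ge\lambda_e(x-x')\qquad\text{for all }x>x',$$

with $\lambda_e>0$. Let $\pi\in(0,1]$ be a lower bound on the product of the $\lambda_e$ along every simple path between any two nodes. Assume also that, for every outcome, the costs of the simple paths from $s$ lie in an interval of length $\Delta_0$.

**Theorem 13:** *Under these assumptions, given $D$, $\pi$, $\Delta_0$ and $\eta\in(0,1)$, the algorithm can be run in time*

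$$O\Big(n^2\log^4n\ \log\Big(2+\frac{mD\Delta_0}{\pi\eta}\Big)\Big)$$

*so that any tree it returns is optimal and, with probability at least $1-\eta$ over the $a_e$, it returns a tree if and only if every node has an optimal path.*

**Proof:** Put $\alpha:=\eta/(2mD)$ and $\sigma:=\pi\alpha$. Let $b\ge1$ be the least integer with $2^b\sigma\ge\Delta_0$.

For an arc $e=(i,j)$, let $V_k^e$ be the least cost of a simple path to $k$ that avoids $e$. These values do not depend on $a_e$. Call $e$ *critical* if $V_i^e$ and $V_j^e$ are finite and

$$|a_e+\varphi_e(V_i^e)-V_j^e|<\alpha.$$

This event has probability at most $2D\alpha$. So with probability at least $1-\eta$ no arc is critical.

Suppose that no arc is critical and that every node has an optimal path. Fix an optimal tree. For an arc $e=(i,j)$ outside the tree we have $V^e=V^*$, so (1) gives $f_e(V_i^*)\ge V_j^*+\alpha$.

A nonoptimal path contains an arc outside the tree. Just after the last such arc, its cost exceeds the optimal value by at least $\alpha$. The remaining arcs are tight and form a simple path in the tree, and each of them multiplies the excess by at least its $\lambda_e$. The final excess is thus at least $\pi\alpha=\sigma$. The instance has precision $(\sigma,b)$, and Theorem 8 applies. ∎

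To obtain the minimum risk problem of Serafini (2006), reverse the arcs and take the destination as the source, with initial value zero. The functions are

$$f_e(V)=p_ec_e+(1-p_e)V.$$

Let $0<p_{\min}\le p_e<1$, and let the accident costs $c_e\in[0,1]$ be independent with densities at most $K$. We may take $D=K/p_{\min}$ and $\Delta_0=1$. For $\pi$ we may take any lower bound on the probability of completing a simple path without an accident. If $K$, $1/p_{\min}$, $1/\pi$ and $1/\eta$ are polynomially bounded in $n$, the time in Theorem 13 is $O(n^2\log^5n)$.

These functions are affine, so the linear programming methods cited in the introduction are also available, and we claim no advantage over them in this special case. Theorem 8, however, also applies to nonlinear risk measures. One example is the certainty equivalent

$$f_e(V)=u_e^{-1}\big(p_e\,u_e(c_e)+(1-p_e)\,u_e(V)\big),$$

where the disutility $u_e$ is an increasing bijection of $\mathbb R$ that may vary from arc to arc.

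## 5. CONCLUSION

When the costs have bounded precision, monotonicity alone is enough to improve on the Bellman-Ford bound for dense graphs. For increasing functions and polynomially bounded integer data, the time $O(nm)$ becomes $O(n^2\log^5n)$. For nondecreasing functions on such data, optimal paths satisfying the optimality principle are found, whenever every node has one, in time $O(n^2\log^6n)$.

The filters compare only arcs that enter the same node, so they save nothing when the degrees are small. We leave open whether time nearly linear in $m$ is possible on sparse graphs for arbitrary monotone functions of bounded precision.
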